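# Maximizing Network Throughput under a Data Transfer Budget: A Sharp Approximation Threshold for Sensor Networks with Directed Unreliable Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we study how much data a fixed service budget can bring out of a sensor network with lossy links. The $n$ sensors route along trees to gateways. All gateways use the same plan, with a quota and a penalty for excess data, and a gateway may discard data instead of paying for it. We assume that no single sensor generates more than one quota.

We first show that if the two directions of a link may differ in reliability, however slightly, then the best throughput is NP-hard to approximate within $(1-\varepsilon)\ln n/\ln\ln n$. We then give a deterministic algorithm with the matching ratio $(1+o(1))\ln n/\ln\ln n$ for arbitrary reliabilities, and extend it to the case where the gateways must also be chosen. We finally show that enlarging the quotas by a factor $\Theta(\log n)$ suffices to recover any fixed fraction below one of the best penalty-free throughput, and is necessary unless P = NP. The algorithms apply to exactly symmetric links, but the lower bounds do not.

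**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Lossy links, data quota, confluent flow, approximation threshold

## 1. INTRODUCTION

In this paper we study the remote monitoring model of Xu, Liang, Jia and Xu [1, 2]. Sensors send data over unreliable links, along routing trees, to $K$ gateways. A carrier charges each gateway a fixed cost $C_f$ for a quota $Q$, and a penalty $C_p$ per additional volume $Q$. The algorithms of [1] aim at maximum throughput and keep the service cost within $1+C_p/C_f$ of the minimum. Maximum throughput is one end of the trade-off between data and money. We consider the whole trade-off: given any budget, find the forest that delivers the most data. Write $\lambda(x)=\ln x/\ln\ln x$. When no sensor alone exceeds a quota and gateways may discard data, we obtain the following results.

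- The best throughput under any budget can be approximated within $(1+o(1))\lambda(n)$, and ratio $(1-\varepsilon)\lambda(n)$ is NP-hard (Theorems 1 and 2). If the budget allows a $1/\Lambda$ fraction of the maximum throughput, the threshold is $(1\pm\varepsilon)\lambda(\Lambda)$ for large $\Lambda$, whatever the size of the network.
- The threshold $\lambda(n)$ is unchanged when the budget must also pay for a choice of gateways (Theorem 3).
- For fixed $\alpha>1$, enlarging the quotas by a factor $(1+\varepsilon)\ln n/(\alpha\ln\alpha)$ recovers a $1/\alpha$ fraction of the best penalty-free throughput. Unless P = NP, the order $\ln n$ is optimal, and so is the coefficient as $\alpha\to\infty$ (Theorem 4).
- For minimizing the cost of an arbitrary prescribed throughput, the threshold is exactly $1+(1-1/K)C_p/C_f$ (Theorem 5).

The algorithms work for all link reliabilities. The lower bounds use only the reliabilities $1$ and $p$, for any fixed $p<1$, but they need links whose two directions differ.

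Throughput targets below the maximum were studied by Xu, Liang and Xu [3], who proved NP-completeness and gave a heuristic for choosing gateways and trees. Without losses, a routing forest is a *confluent flow*. Chen et al. [4] round a flow of node congestion one to a confluent flow of congestion $1+\ln K$, or to one of congestion one that serves a third of the demand. Shepherd and Vetta [5] prove nearly logarithmic hardness for non-uniform capacities. Golin, Khodabande and Qin [6] give polylogarithmic bicriteria approximations with bounds on path length. Our setting differs in that the contribution of a sensor depends on its route. Rounding splices paths together, and a splice of two useful paths may deliver almost nothing. We know of no earlier approximation guarantee for throughput under a budget in this setting.

Our main tool is a lossless minimum-cost flow in which injecting data at a sensor has a logarithmic marginal cost. Every path in the support of an optimal flow then delivers enough data, so splicing does no harm. Integrating over the value of the flow gives the sharp constant. Several ingredients are borrowed. That all paths of a minimum-cost flow are short is the idea behind temporally repeated flows [7]. Our rounding adapts the node aggregation, sawtooth cycles and sink deactivation of [4]. Grids of two-disjoint-paths instances were introduced by Guruswami et al. [8], who also treat length-bounded paths, and were applied to confluent flows in [5, 6].

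## 2. PRELIMINARIES

### 2.1 System model

The network is a directed graph $G=(V\cup GW,E)$ with $n=|V|$ sensors and gateways $GW=\{g_1,\dots,g_K\}$. Arc $e$ has reliability $p_e\in(0,1]$. A symmetric link is a pair of opposite arcs of equal reliability. Gateways do not relay, so arcs leaving them are ignored. Every sensor can reach a gateway. Sensor $v$ generates a volume $a_v>0$ in the monitoring period; in [1] these volumes are equal. All input numbers are rational.

A *forest* $F$ consists of disjoint trees $T_i$ directed towards the gateways $g_i$. It spans $V$ unless stated otherwise. Any family of disjoint trees extends to a spanning forest without reducing any load, by attaching the remaining sensors one at a time.

Let $P_v$ be the path of $v$ in $F$, and write $p(P)=\prod_{e\in P}p_e$. The *load* of $g_i$ is $L_i=\sum_{v\in T_i}a_v\,p(P_v)$. Gateway $g_i$ forwards a volume $y_i\in[0,L_i]$. The *throughput* is $\sum_i y_i$, and the *service cost* is
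$$K C_f+c_p\sum_{i}\max\{0,\,y_i-Q\},\tag{1}$$
where $c_p=C_p/Q$ is the penalty rate. For $\gamma\ge1$ put
$$D(F)=\sum_i L_i,\qquad U_\gamma(F)=\sum_i\min\{\gamma Q,\,L_i\}.$$
Thus $U_\gamma(F)$ is the penalty-free throughput of $F$ under quota $\gamma Q$. Let $D=\max_F D(F)$ and $U^*=\max_F U_1(F)$. A forest $F_0$ of most reliable paths has $D(F_0)=D$ and is found by Dijkstra's algorithm, as in [1].

### 2.2 Problem definition

Given a budget $B\ge KC_f$, the *maximum throughput under a budget* (MTB) problem asks for a forest and forwarded volumes of largest throughput whose cost (1) is at most $B$. We denote the optimum by $OPT$. With $b=(B-KC_f)/c_p$, the best throughput obtainable from a given forest is
$$\min\{D(F),\ U_1(F)+b\}.\tag{2}$$
In particular $OPT=U^*$ when $B=KC_f$. The problem of [1] asks for the least budget at which $OPT=D$.

### 2.3 Hardness of approximation

Fix a rational $p\in(0,1)$. In a *$p$-network*, all sensors generate the same volume, which is at most $Q$, every link can be used in both directions, and every arc has reliability $p$ or $1$.

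We reduce from the following problem, which is NP-complete [9]: given a digraph $H$ with distinct terminals $s_1,s_1',s_2,s_2'$, decide whether it has node-disjoint paths from $s_1$ to $s_1'$ and from $s_2$ to $s_2'$. Let $|H|$ count its nodes and arcs. We may assume that $|H|$ is large, that $s_i'$ is reachable from $s_i$, and that every weak component contains a terminal.

**LEMMA 1.** *Let $K\ge2$ and $\beta\ge1$ be integers, and let $\theta=p^\beta$. From $H$ one can construct, in time polynomial in $n$, a $p$-network with $K$ gateways such that*
$$\theta^{-K}\le n=O(K^4\beta|H|\theta^{-K}),\qquad D\le 2K\theta^{-K}U^*,$$
*and the following hold.*

*(i) If $H$ is a yes-instance, then $U^*=KQ$.*

*(ii) If $H$ is a no-instance, then $U_\gamma(F)\le(\gamma+(K+1)\theta)Q$ for all $\gamma\ge1$ and all forests $F$, spanning or not.*

PROOF. We first build a directed *skeleton* with $K$ tracks. Each track starts at a node called its *hub* and is extended by two operations.

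- A *stage* appends one arc to every track. The arc on track 1 is *free* and the others are *lossy*.
- A *switch* on tracks $i,i+1$ adds a new copy of $H$. Arcs join the current ends of tracks $i$ and $i+1$ to $s_1$ and $s_2$, respectively. Further arcs join $s_1'$ to a new end of track $i+1$, and $s_2'$ to a new end of track $i$.

The skeleton has $K$ stages. Between consecutive stages it has the switches on $(1,2),(2,3),\dots,(K-1,K)$, in that order. The final ends of the tracks are the gateways.

Replace every skeleton arc by a chain of $K\beta$ links, each with reliability $p$ in the backward direction. Forward reliabilities are $1$, except on the first $\beta$ links of a lossy arc, where they are $p$. Let $R=O(K^3\beta|H|)$ be the number of sensors so far. Attach $W=\lceil R\theta^{-K}\rceil$ leaves to each hub by links of reliability $1$. Every sensor generates one unit, and $Q=W\theta^{K-1}$.

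Then $1\le R\le\theta Q$ and $n=KW+R\le2KW$. Hub 1 has a forward path to a gateway, and this path starts with a free arc, so $U^*\ge Q$. Since $D\le n$, the stated bounds on $n$ and $D$ follow.

(i) Route $K$ disjoint paths from the hubs, exchanging tracks at every switch. The switches between two stages move track 1 to track $K$, and track $i$ to track $i-1$ for $i>1$. Hence the path from hub $i$ uses the free arc of stage $i$ and has reliability $\theta^{K-1}$. Every gateway receives at least $Q$.

(ii) Call a simple path from a hub to a gateway *strong* if its reliability exceeds $\theta^K$. A path that uses a link of a chain backwards traverses the whole chain backwards, so its reliability is at most $p^{K\beta}=\theta^K$. A strong path therefore follows the skeleton forwards. It crosses all $K$ stages, and must be on track 1 in at least one of them.

Two disjoint forward paths keep the order of their tracks. If both enter a switch, exchanging tracks would solve $H$. If only one enters, the other is on neither of the two adjacent tracks of that switch. So of two disjoint forward paths, only one can ever be on track 1.

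It follows that at most one tree contains a hub with a strong path. That tree contributes at most $\gamma Q$. The leaves in all other trees deliver at most $KW\theta^K=K\theta Q$, and the remaining sensors deliver at most $R\le\theta Q$. □

**THEOREM 1.** *Fix a rational $p\in(0,1)$ and $\varepsilon\in(0,1)$. On $p$-networks with $B=KC_f$, it is NP-hard to approximate MTB*

*(a) within $(1-\varepsilon)\lambda(n)$;*

*(b) within $(1-\varepsilon)\lambda(\Lambda)$ on instances with $OPT\ge D/\Lambda$, for each sufficiently large constant $\Lambda$.*

PROOF. Let $\beta$ be least such that $\theta=p^\beta\le1/(K\ln K)$. As $K\to\infty$ we have $\ln(1/\theta)=(1+o(1))\ln K$. Lemma 1 with $\gamma=1$ gives a gap of
$$\frac{K}{1+(K+1)\theta}=(1-o(1))K.$$

(a) Let $K$ be least such that $K^K\ge|H|^{1/\varepsilon}$. Then
$$K\le\ln n\le(1+\varepsilon+o(1))K\ln K=O(\ln|H|),$$
so the reduction is polynomial. Moreover $(1-\varepsilon)\lambda(n)\le(1-\varepsilon^2+o(1))K$, which is smaller than the gap.

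(b) Let $K$ be the largest integer with $2K\theta^{-K}\le\Lambda$. Then $K$ is a constant, $OPT\ge D/\Lambda$, and $K=(1+o(1))\lambda(\Lambda)$ as $\Lambda\to\infty$. □

## 3. ALGORITHM FOR GIVEN GATEWAYS

In this section we match Theorem 1. From now on volumes are scaled so that $Q=1$, except where $Q$ is written explicitly.

We use a flow without losses. Arc $e$ costs about $\ln(1/p_e)$ per unit, and injecting flow at a sensor $v$ that already injects $x$ costs about $\ln(x/a_v)$ per unit. A path $P$ from $v$ then has marginal cost at most $t$ just when $a_vp(P)\ge e^{-t}x$. We discretize these costs so that the flows can be computed exactly.

### 3.1 Flows with logarithmic costs

For an accuracy $\eta\in(0,1/2]$, let
$$N=\lceil(n+2)/\eta\rceil,\qquad q=1+1/N,\qquad h=\ln q.$$
Let $\ell_e$ be the least nonnegative integer with $q^{-\ell_e}\le p_e$, and let $\ell(P)=\sum_{e\in P}\ell_e$. A simple path $P$ from a sensor to a gateway has at most $n$ arcs, so
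$$q^{-\ell(P)}\le p(P)\le q^{\,n-\ell(P)}.\tag{3}$$
Put $J=n\max_e\ell_e+2+N^2$. Since $q^N\ge2$, all $\ell_e$ and $J$ are polynomial in the input size and $1/\eta$.

Add a source $\sigma$, and for each sensor $v$ add parallel arcs from $\sigma$ to $v$ with indices $j=0,\dots,J$. The arc of index $j$ has cost $-jh$. Its capacity is $a_v(q^{-j}-q^{-j-1})$ if $j<J$, and $a_vq^{-J}$ if $j=J$. Thus the arcs of index at least $j$ have total capacity $a_vq^{-j}$.

Each arc $e\in E$ has cost $\ell_eh$ and unlimited capacity. Every sensor and every gateway has node capacity $1$. A *flow* $f$ runs from $\sigma$ to the gateways. We write $x_v$ for the amount it sends directly from $\sigma$ to $v$, and $|f|=\sum_vx_v$.

Let $c(X)$ be the minimum cost of a flow of value $X$. This function is convex and piecewise linear, with $c(0)=0$. Let its breakpoints be $0=X_0<X_1<\dots<X_m$, where $X_m$ is the maximum flow value. Let $t_k$ be its slope on $[X_{k-1},X_k]$.

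Each slope is the cost of a simple augmenting path. It is therefore a multiple of $h$ of absolute value at most $(J+\sum_e\ell_e)h$, and $m$ is polynomial. The primal-dual method [7], with one shortest path and one maximum flow computation per slope, gives minimum-cost flows $f_1,\dots,f_m$ of values $X_1,\dots,X_m$. Directed cycles have nonnegative cost, so we cancel them and assume that each $f_k$ is acyclic.

**LEMMA 2.** *For every forest $F$ there is a flow along the paths of $F$ with value $Y\ge(1-\eta)U_1(F)$ and cost at most $-Y$.*

PROOF. For $v\in T_i$ put
$$x_v=q^{-n-2}\,a_v\,p(P_v)\min\{1,1/L_i\},$$
and send $x_v$ along $P_v$. Each tree carries at most $1$, so the node capacities hold. The value is $Y=q^{-n-2}U_1(F)\ge(1-\eta)U_1(F)$.

Let $j_v=\ell(P_v)+2$. By (3), $x_v\le a_vq^{-j_v}$. We can therefore spread $x_v$ over the source arcs of index at least $j_v$, in proportion to their capacities. For $1\le d\le N^2$, a fraction $q^{-d}$ of it uses an index of at least $j_v+d$. As $q^{N^2}\ge N$, the average index is at least
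$$j_v+\sum_{d=1}^{N^2}q^{-d}=j_v+N(1-q^{-N^2})\ge\ell(P_v)+N+1.$$
Including the path $P_v$, the cost per unit is at most $-(N+1)\ln(1+1/N)\le-1$. □

**LEMMA 3.** *Suppose that $x_v>0$ in $f_k$. Then every path $P$ from $v$ to a gateway in the support of $f_k$ satisfies $a_vp(P)\ge e^{-t_k}x_v$. Consequently $X_k\le e^{t_k}D$.*

PROOF. Let $j$ be the least index of a source arc of $v$ that carries flow. Then $x_v\le a_vq^{-j}$. Remove a small amount $\xi>0$ along this arc and $P$. The resulting flow costs $c(X_k)-\xi(\ell(P)-j)h$, and this is at least $c(X_k-\xi)=c(X_k)-\xi t_k$. Hence $(\ell(P)-j)h\le t_k$, and
$$a_vp(P)\ge a_vq^{-\ell(P)}\ge e^{-t_k}a_vq^{-j}\ge e^{-t_k}x_v.$$
Summing over $v$ gives $D\ge e^{-t_k}X_k$. □

**LEMMA 4.** *Let $0<\mu\le M$ and $\nu>0$. Suppose that $X_k\le Me^{t_k}$ and $X_k\le\mu+\nu e^{t_k}$ for $1\le k\le m$. Then for every flow $f$ and every $t\ge0$,*
$$t|f|-\mathrm{cost}(f)\le\mu\bigl(1+t+\ln(M/\mu)\bigr)+\nu e^t.$$

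PROOF. The left side is at most $\int_0^{|f|}(t-c'(X))\,dX$. For $X_{k-1}<X<X_k$ we have $c'(X)=t_k\ge\ln(X/M)$. If also $X>\mu$, then $c'(X)\ge\ln((X-\mu)/\nu)$. Use the first bound up to $\mu$ and the second beyond $\mu$, keeping only nonnegative contributions. The integral is then at most
$$\int_0^\mu\Bigl(t+\ln\frac MX\Bigr)dX+\int_0^{\nu e^t}\ln\frac{\nu e^t}{u}\,du,$$
which equals the right side. □

### 3.2 Rounding a flow to a forest

The next procedure, `Round_Flow`, builds trees inside the support of a flow. It ignores costs, since Lemma 3 covers every path that it can produce.

**LEMMA 5.** *Given an acyclic flow $f$ and a rational $\delta>0$, one can find in polynomial time disjoint trees $T_i$, rooted at the gateways and contained in the support of $f$, such that the numbers $z_i=\sum_{v\in T_i}x_v$ satisfy*
$$|f|\le|\{i:z_i\ge\delta\}|+\sum_i\min\{\delta,z_i\}.$$

PROOF. Delete $\sigma$ and regard $x_v$ as a supply at $v$. We grow the trees from $T_i=\{g_i\}$ while modifying the flow. Each tree is treated as one node with no outgoing arcs. Parallel arcs are merged, and arcs with zero flow are deleted. The graph stays acyclic.

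Each tree has a *credit* $\zeta_i$, initially $0$, and is *open* or *closed*; all trees start open. Each sensor outside the trees has a current supply $x'_v\in[0,x_v]$, initially $x_v$. We maintain two invariants.

- (I1) Every outside sensor has $\mathrm{out}(v)=\mathrm{in}(v)+x'_v\le1$.
- (I2) Every open tree has $\zeta_i<\delta$ and $\zeta_i+\mathrm{in}(T_i)\le1+\delta$. No arc enters a closed tree.

Suppose that the only outgoing arc of a sensor $u$ enters $T_i$. To *absorb* $u$, attach it to $T_i$ by a corresponding original arc and add $x'_u$ to $\zeta_i$. Arcs that entered $u$ now enter $T_i$, so $\zeta_i+\mathrm{in}(T_i)$ is unchanged.

If now $\zeta_i\ge\delta$, close $T_i$ and cancel all flow entering it, backwards along paths to the supplies. This *discards* a total supply of $\mathrm{in}(T_i)$. The credit of $T_i$ and the supply discarded at $T_i$ add up to at most $1+\delta$.

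While arcs remain, apply the first of the following cases that is possible.

*Case one: some tree $T_i$ has exactly one entering arc $(u,T_i)$.* Cancel the flow that leaves $u$ on its other arcs, along paths from $u$ to the trees, and add the same amount to $(u,T_i)$. No other node receives more flow than before. Now $\mathrm{in}(T_i)=\mathrm{out}(u)\le1$, so (I2) holds. Absorb $u$.

*Case two: some sensor has exactly one outgoing arc, and that arc enters a tree.* Absorb this sensor.

*Case three: otherwise.* Start a walk along any arc. From a tree, leave backwards along an entering arc other than the one just used. From a sensor, leave forwards along an outgoing arc other than the one just used.

The walk can always continue. A tree that it reaches has a second entering arc, because Case one fails. A sensor reached forwards has an outgoing arc by (I1). A sensor reached backwards has a second outgoing arc, because Case two fails.

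The first repeated node closes a cycle with distinct arcs. Decrease the flow on its forward arcs and increase it on its backward arcs at the same rate, until a forward arc is empty. Each tree on the cycle gains on one entering arc what it loses on another. Each sensor on the cycle loses flow on an outgoing arc, and either loses the same amount on an entering arc or gains it on another outgoing arc. Both invariants are preserved.

Every step deletes an arc and creates none, so there are at most $|E|$ steps. All numbers are bounded integer combinations of the initial flow values, so the time is polynomial.

At the end all outside supplies are zero. Hence $|f|$ is the total credit plus the total discarded supply. A closed tree accounts for at most $1+\delta$ and has $z_i\ge\zeta_i\ge\delta$. An open tree accounts for $\zeta_i\le\min\{\delta,z_i\}$. □

### 3.3 Algorithm

The parameter $\gamma$ below equals $1$ everywhere except in Section 5.1.

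**Algorithm 1** `Budget_Forest`

**Input:** the network, the data plan, the budget $B$, and rational parameters $\eta$ and $\gamma\ge1$

**Output:** a routing forest

1. Compute a forest $F_0$ of most reliable paths.
2. Compute the flows $f_1,\dots,f_m$ and the slopes $t_1,\dots,t_m$.
3. For each $k$, call `Round_Flow` on $f_k$ with $\delta=\gamma e^{t_k}$, and extend the trees to a spanning forest $F_k$.
4. Return the forest among $F_0,\dots,F_m$ that maximizes (2).

Each $e^{t_k}$ is an integer power of $q$, so $\delta$ is rational. By Lemma 3, the loads of $F_k$ satisfy $L_i\ge e^{-t_k}z_i$. Let $n_k$ be the number of gateways with load at least $\gamma$ in $F_k$. Lemma 5 gives
$$X_k\le n_k+e^{t_k}U_\gamma(F_k).\tag{4}$$

Let $A$ be any number with $\max_kU_\gamma(F_k)\le A\le D$. Since $n_k\le A/\gamma$, Lemma 4 applies with $\mu=A/\gamma$, $\nu=A$ and $M=D$. Apply it to the flow of Lemma 2 for a forest attaining $U^*$. This gives our main inequality: for all $t\ge0$,
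$$(1-\eta)(1+t)\,U^*\le\frac A\gamma\Bigl(1+t+\ln\frac{\gamma D}{A}\Bigr)+Ae^t.\tag{5}$$

**THEOREM 2.** *Algorithm* `Budget_Forest` *is deterministic and runs in time polynomial in the input size and $1/\eta$. With $\gamma=1$, it has the following guarantees for MTB, for arbitrary reliabilities and every budget.*

*(a) If $a_v\le Q$ for all $v$ and $\eta=1/(n+1)$, its ratio is at most $(1+o(1))\lambda(n)$.*

*(b) For every $\varepsilon>0$ there is a constant $\eta$ such that, for all sufficiently large $\Lambda$, its ratio is at most $(1+\varepsilon)\lambda(\Lambda)$ on instances with $OPT\ge D/\Lambda$. Here the volumes $a_v$ are arbitrary.*

PROOF. The running time was shown above. Let $A$ be the throughput obtained, and let $\alpha=OPT/A$. If $A=D$, the solution is optimal. Otherwise $U_1(F_0)+b<D$. Then some load of $F_0$ exceeds $1$, and
$$A\ge U_1(F_0)+b\ge1+b.$$
Hence $U^*\ge OPT-b\ge(\alpha-1)A$.

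By (2), $A\ge U_1(F_k)$ for every $k$, so (5) applies. With $u=(1-\eta)(\alpha-1)-1$ it gives
$$(1+t)u\le\ln(D/A)+e^t.$$
If $u<1$, then $\alpha<5$. Otherwise take $t=\ln u$ to obtain
$$u\ln u\le\ln(D/A).$$

In case (a), $D\le n$ and $A\ge1$, so $u\le(1+o(1))\lambda(n)$. In case (b), $D/A\le\alpha\Lambda\le(2u+3)\Lambda$, so $u\le(1+o(1))\lambda(\Lambda)$ as $\Lambda\to\infty$. Both claims follow from $\alpha=1+(u+1)/(1-\eta)$. □

In particular, the ratio is constant whenever the budget allows a constant fraction of the maximum throughput.

## 4. ALGORITHM FOR SELECTABLE GATEWAYS

In this section $GW$ is a set of candidate gateways. A solution opens a subset $S$, pays $|S|C_f$ plus penalties, and routes only to $S$. Sensors that cannot reach $S$ are left out, and $B\ge C_f$. We call this problem *MTB with selection*.

We use the following guarantee [10]. If a set function is monotone, submodular and zero on the empty set, then $j$ greedy steps attain at least a fraction $1-e^{-j/s}$ of its maximum over sets of size $s$.

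### 4.1 The value of a gateway set

Fix $t\ge0$. In the network of Section 3.1, let $\Phi(S)$ be the maximum of $t|f|-\mathrm{cost}(f)$ over flows that end in $S$. Clearly $\Phi$ is monotone and $\Phi(\emptyset)=0$. The next lemma is a standard property of minimum-cost flows, and we include its proof.

**LEMMA 6.** *$\Phi$ is submodular.*

PROOF. Split the nodes to turn node capacities into arc capacities. Add a node $\omega$, zero-cost arcs $(g,\omega)$ for $g\in GW$, and an arc $(\omega,\sigma)$ of cost $-t$. Then $-\Phi(S)$ is the least cost of a circulation that vanishes on $(g,\omega)$ for all $g\notin S$.

Let $S\subseteq S'$ and $g\notin S'$. Let $f$ and $f'$ be optimal circulations for $S$ and $S'\cup\{g\}$. Decompose $f'-f$ into simple cycles that agree with it in sign, and let $\varphi$ be the sum of the cycles that use $(g,\omega)$. On every arc, both $f+\varphi$ and $f'-\varphi$ lie between $f$ and $f'$.

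The circulation $f'-\varphi$ vanishes on $(g,\omega)$, so it is feasible for $S'$. An arc $(g',\omega)$ with $g'\notin S$ can only be traversed towards $\omega$, and a simple cycle enters $\omega$ once. So $f+\varphi$ is feasible for $S\cup\{g\}$. The total cost of the two circulations is unchanged, whence
$$\Phi(S\cup\{g\})+\Phi(S')\ge\Phi(S)+\Phi(S'\cup\{g\}).\qquad\square$$

### 4.2 Approximation algorithm

Plain greedy selection would lose a factor $1-1/e$. We avoid this loss by opening too many gateways, rounding, and then keeping the best ones.

**THEOREM 3.** *If $a_v\le Q$ for all $v$, then MTB with selection has a deterministic polynomial-time $(1+o(1))\lambda(n)$-approximation. For fixed $p$ and $\varepsilon$, with the data plan part of the input, ratio $(1-\varepsilon)\lambda(n)$ is NP-hard on $p$-networks.*

PROOF. Let an optimal solution use the gateway set $S^*$ and the forest $F^*$. By trying all values we may assume that $s=|S^*|$ is known. Put $b=(B-sC_f)/c_p$, so that $OPT\le U_1(F^*)+b$. Let $A$ be the best throughput among the solutions constructed below.

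The maximum total load obtainable with gateway set $S$ is $\sum_va_v\max_{g\in S}p^*(v,g)$, where $p^*(v,g)$ is the best reliability of a path from $v$ to $g$. This function is monotone and submodular. So $s$ greedy steps give a forest with total load at least $(1-1/e)OPT$. If all of this load can be forwarded within the budget, we are done. Otherwise $A\ge1+b$, as in Theorem 2.

Take $\eta=1/\lceil\ln n\rceil$ and $\kappa=\lceil\ln(1/\eta)\rceil$. Let $t$ be a multiple of $h$ with $e^t=\Theta(\ln n/(\ln\ln n)^2)$. Run $\kappa s$ greedy steps on $\Phi$, stopping early if the candidates run out, and let $S$ be the result. By Lemmas 6 and 2,
$$\Phi(S)\ge(1-\eta)\Phi(S^*)\ge(1-\eta)^2(1+t)\,U_1(F^*).\tag{6}$$

Run steps 2 and 3 of `Budget_Forest` with gateway set $S$. From each $F_k$ keep the $s$ gateways of largest load and their trees, and reattach the other sensors where possible. Since $|S|\le\kappa s$, we have $U_1(F_k)\le\kappa A$.

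If $n_k\ge s$ for some $k$, then $A\ge s\ge U_1(F^*)$, and so $OPT\le2A$. Otherwise all gateways of load at least $1$ are kept, and $n_k\le A$ for every $k$. Then (4) gives $X_k\le A+\kappa Ae^{t_k}$, while Lemma 3 gives $X_k\le ne^{t_k}$. As $1\le A\le n$, Lemma 4 yields
$$\Phi(S)\le A\,(1+t+\ln n+\kappa e^t)=(1+o(1))A\ln n.$$
We have $t=(1-o(1))\ln\ln n$. Together with (6) and $b\le A$, this gives $OPT\le(1+o(1))\lambda(n)A$.

For the lower bound, take the instances of Theorem 1(a) with $B=KC_f$ and $c_p=B/(\theta Q)$. The whole budget buys at most $\theta Q$ of excess data. Opening fewer gateways therefore raises the bound of Lemma 1(ii) by at most $\theta Q$, and the gap remains $(1-o(1))K$. □

## 5. PERFORMANCE TRADE-OFFS

In this section the gateways are again given. We analyze two ways of paying more to obtain more throughput.

### 5.1 Larger quotas

We compare a forest operating under quota $\gamma Q$ with the best forest under quota $Q$, neither paying a penalty.

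**THEOREM 4.** *Fix $\alpha>1$, and consider the task of finding a forest $F$ with $U_\gamma(F)\ge U^*/\alpha$ when $a_v\le Q$ for all $v$.*

*(a) For every $\varepsilon>0$ and all sufficiently large $n$, the task is solvable in polynomial time if*
$$\gamma\ge\frac{(1+\varepsilon)\ln n}{\alpha\ln\alpha}.$$

*(b) On $p$-networks it is NP-hard for $\gamma=c\ln n$, whenever*
$$0<c<c_{\alpha,p}:=\max_{\beta\in\{1,2,\dots\}}\frac{1/\alpha-p^\beta}{\beta\ln(1/p)}.$$
*Here $c_{\alpha,p}>0$, and $c_{\alpha,p}\ge(1-o(1))/(\alpha\ln\alpha)$ as $\alpha\to\infty$.*

PROOF. (a) Run steps 1 to 3 of `Budget_Forest` with $\eta=1/(n+1)$, and return the forest attaining $A=\max_{k\ge0}U_\gamma(F_k)$. If no load of $F_0$ exceeds $\gamma$, then $A=D\ge U^*$. Otherwise $A\ge\gamma$, so $\gamma D/A\le n$.

Put $\alpha'=(1-\eta)\alpha$ and $t=\ln\alpha'$. For large $n$ we have $t>0$ and $(1+t+\ln n)/\gamma\le\alpha't$. Then (5) gives $(1-\eta)(1+t)U^*\le\alpha'(1+t)A$, that is, $U^*\le\alpha A$.

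(b) Let $\beta$ attain the maximum and put $\theta=p^\beta$, so that $c\ln(1/\theta)+\theta<1/\alpha$. Apply Lemma 1 with $K=\lceil C\ln|H|\rceil$ for a large constant $C$. Then $n$ is polynomial in $|H|$, and
$$\ln n\le K\bigl(\ln(1/\theta)+1/C+o(1)\bigr).$$
Hence $\gamma+(K+1)\theta<K/\alpha$. A solution of the task has $U_\gamma(F)\ge KQ/\alpha$ on a yes-instance, and no forest reaches this value on a no-instance.

Any $\beta$ with $p^\beta<1/\alpha$ shows that $c_{\alpha,p}>0$. Choosing $p^\beta$ between $p/(\alpha\ln\alpha)$ and $1/(\alpha\ln\alpha)$ gives the asymptotic bound. □

### 5.2 Prescribed throughput

We now fix a target $\Theta\le D$ and minimize the cost (1) subject to a throughput of at least $\Theta$. The case $\Theta=D$ is the problem of [1]. The lower bound below needs arbitrary targets and makes no claim about that case.

**THEOREM 5.** *Let $\rho=C_p/C_f$. The forest $F_0$ meets every target $\Theta\le D$ at no more than $1+(1-1/K)\rho$ times the minimum cost. For all fixed $K\ge2$, $\rho>0$, $p$ and $\varepsilon>0$, ratio $1+(1-1/K)\rho-\varepsilon$ is NP-hard on $p$-networks.*

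PROOF. A forest $F$ with $D(F)\ge\Theta$ meets the target at least cost $KC_f+c_p\max\{0,\Theta-U_1(F)\}$. If no load of $F_0$ exceeds $Q$, then $F_0$ pays only $KC_f$. Otherwise $U_1(F_0)\ge Q$, whereas $U_1(F)\le KQ$ for every $F$. So $F_0$ pays at most $(K-1)C_p$ more than the minimum, which is itself at least $KC_f$.

For hardness, apply Lemma 1 with $\Theta=KQ$ and a large constant $\beta$. A yes-instance has cost $KC_f$. On a no-instance, every solution costs at least $KC_f+(K-1-(K+1)\theta)C_p$, and $\theta$ can be made arbitrarily small. □

## 6. CONCLUSION

In this paper we studied throughput maximization under a service budget, for gateways on a common plan that may discard data and sensors that each generate at most one quota. We first showed that ratio $(1-\varepsilon)\ln n/\ln\ln n$ is NP-hard with directed reliabilities. We then matched this bound by rounding a family of minimum-cost flows, with or without gateway selection. We finally determined the order of the quota enlargement needed for a constant ratio, and the best cost ratio for a prescribed throughput. Whether exactly symmetric links admit a better ratio remains open.
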